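# When Does Pruning Pay? Exact Conditions and Optimal Costs in Repeated Data Annotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annotation platforms buy several votes per task, and they can cancel planned votes that a classifier expects to be wrong. Liao, Klugmann, Kondermann, and Mahmood gave an information-rate condition under which such pruning lowers the expected cost at all sufficiently small error tolerances. We prove that their condition is also necessary, and that the converse holds at finite sample sizes: when the condition fails, pruning saves fewer than two annotations at every tolerance. We bound the optimal cost from both sides at every tolerance, and the bounds differ by an additive constant when a nondegenerate best threshold exists. We then remove the condition by allowing pruning to react to earlier votes. For bounded calibrated risk scores, we determine the optimal cost over all such policies to first order. On the same planned assignments, it is asymptotically less than half the cost of majority vote.

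## 1. Introduction

Labels for machine learning are commonly produced by asking several workers the same question and taking a majority vote. Each repeat must be paid for. A platform that can forecast which assignments will yield a wrong answer, or *minority report*, may therefore cancel them before they are executed. The remaining votes are more accurate, but their number is smaller and random.

Liao et al. (2025) formalize this tradeoff by comparing two problems. Repeat Allocation (**RA**) minimizes the number of repeats subject to an error tolerance $\epsilon$. Repeat-Prune Allocation (**RPA**) also chooses a pruning threshold and minimizes the expected number of executed repeats. Their main theorem can be stated through one number $\gamma^*$, the best error exponent per paid vote under pruning divided by the exponent without pruning. It says that if $\gamma^*>1$, then **RPA** is strictly cheaper for every $\epsilon$ below an unspecified $\epsilon_0$.

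That theorem leaves three questions open. Is the condition necessary? How much is saved at a given tolerance? And what can the best pruning policy achieve if it is not restricted to one fixed threshold?

Error exponents alone cannot answer the first question. A platform that is free to prune nothing always has $\gamma^*\ge1$. Thus the condition fails only at $\gamma^*=1$, where the two costs agree to first order. We instead compare the error probabilities exactly.

We make three contributions.

1. **A necessary and sufficient condition.** The condition $\gamma^*>1$ is equivalent to the conclusion of Liao et al. It is also equivalent to saving two annotations at a single tolerance (Theorem 3). The proof rests on a finite-sample inequality between pruned and unpruned majority votes (Theorem 1).

2. **The saving at every tolerance.** If **RA** needs $n^\dagger$ repeats, then **RPA** costs at least $(n^\dagger-2)/\gamma^*-1$. An explicit upper bound matches this up to an additive constant whenever $\gamma^*$ is attained by a threshold whose retained votes can still err (Theorem 2). This also makes $\epsilon_0$ explicit.

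3. **The optimal adaptive cost.** For policies that use risk scores and earlier votes, we give a formula for the optimal cost with relative error tending to zero, and a policy that attains it (Theorem 4). Every informative score is then valuable, whether or not $\gamma^*>1$.

**Notation.** A bar denotes the complement of a probability, so $\bar u=1-u$. Logarithms are natural, and $L:=\log(1/\epsilon)$. We use
$$\beta_u:=2\sqrt{u\bar u},\qquad \kappa_u:=\sqrt{u/\bar u},\qquad I(u):=D_{KL}(1/2\,\|\,u)=-\log\beta_u .$$

## 2. Related literature

The model of Section 3, the two information rates, and the sufficiency of $\gamma^*>1$ are due to Liao et al. (2025). The closest later work is Karge (2026), who derives the exact exponent of majority vote with abstention and compares filtered and compulsory voting for the same number of potential voters. That exponent gives the first-order cost of any one fixed threshold. It does not settle the case $\gamma^*=1$ or compare costs at a finite tolerance.

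In crowdsourcing, Karger et al. (2014) and Khetan and Oh (2016) find the budget needed for a target accuracy up to constant factors, with unknown worker reliabilities. We take the classifier's characteristics as known and seek sharper comparisons.

A pruned vote can be viewed as the output of a binary symmetric channel with erasures. Extremal properties of the binary symmetric channel are known at the level of exponents (Alsan 2013), whereas Theorem 1 concerns the error probability itself. Writing an error probability as a finite integral over an angle is a familiar device in communication theory (Craig 1991). Our auxiliary tail estimates use standard exponential tilting, as in Bahadur and Rao (1960).

Finally, Section 4 belongs to sequential testing (Wald 1945, Chernoff 1959) and uses the log-odds vote weights of Nitzan and Paroush (1982). Li et al. (2017) solve truncated worker selection by dynamic programming when any worker can be called at any step. Lalitha and Javidi (2016) study tests that take extra samples only on rare histories. Ham et al. (2026) combine cost-aware sampling from a fixed pool with a fallback test. Our policy also uses a fallback. However, their unqueried items remain available, while a pruned assignment is lost for good. This creates an information requirement at every intermediate time. We meet it with a concave-majorant construction of the kind used in production smoothing (Modigliani and Hohn 1955).

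## 3. When does a fixed pruning threshold pay?

We first recall the two allocation problems. We then compare their error probabilities and deduce the cost bounds and the exact condition. Proofs appear in the Electronic Companion.

### 3.1. Models of repeat allocation and pruning

Fix one binary task. Let $Y_j=1$ if the $j$th planned vote would be wrong, and let $\hat Y_j=1$ if the classifier prunes it. At threshold $\theta$, the classifier has rates
$$q_T=\Pr(\hat Y_j=1\mid Y_j=1),\qquad q_F=\Pr(\hat Y_j=1\mid Y_j=0).$$
With $\phi:=\Pr(Y_j=1)$, the prune rate and the error rate of a retained vote are
$$r:=\phi q_T+\bar\phi q_F,\qquad p:=\phi\bar q_T/\bar r .$$

**Assumption 1.** We have $\phi\in(0,1/2)$. For each $\theta$ in a nonempty set $\Theta$, the pairs $(Y_j,\hat Y_j)$ are i.i.d., $q_T\ge q_F$, and $r<1$.

This implies $p\le\phi$. We need no monotonicity, continuity, or compactness in $\theta$.

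For odd $m$, let $P_{\rm err}(m,\phi)$ be the error probability of a majority of $m$ unpruned votes. By the Condorcet jury theorem, it decreases strictly to zero. Let $P^{\rm cls}_{\rm err}(n,\theta)$ be the error probability after pruning $n$ planned votes, where a tie or an empty vote counts as an error. The two optimal costs are
$$
\begin{aligned}
\mathbf{RA}:&\quad n^\dagger(\epsilon):=\min\{m:\ m\text{ odd},\ P_{\rm err}(m,\phi)\le\epsilon\},\\
\mathbf{RPA}:&\quad C(\epsilon):=\inf\{n\bar r(\theta):\ n\text{ odd},\ \theta\in\Theta,\ P^{\rm cls}_{\rm err}(n,\theta)\le\epsilon\}.
\end{aligned}
$$
Define
$$\rho:=r+\bar r\beta_p,\qquad I^{\rm cls}(\theta):=-\log\rho,\qquad \gamma(\theta):=\frac{I^{\rm cls}(\theta)}{\bar r\,I(\phi)},\qquad \gamma^*:=\sup_{\theta\in\Theta}\gamma(\theta).$$
The condition of Liao et al. is exactly $\gamma^*>1$. Since $\phi\le r+\bar rp\le\rho<1$ and $\bar r\ge1-\rho$, we have $0<\gamma^*\le 1/(\phi I(\phi))$.

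Let $Q(n,\theta)\le P^{\rm cls}_{\rm err}(n,\theta)$ be the error probability when ties are settled by a fair coin. We prove all lower bounds for $Q$ and all upper bounds for $P^{\rm cls}_{\rm err}$. Our results therefore hold under either convention.

### 3.2. Exact analysis of cost improvements

A comparison of exponents usually orders error probabilities only for large samples. Here it orders them at every sample size.

**Theorem 1.** *Under Assumption 1, let $n$ and $m$ be odd.*

*(a) If $n\ge m$ and $nI^{\rm cls}(\theta)\le mI(\phi)$, then $Q(n,\theta)\ge P_{\rm err}(m,\phi)$. The conclusion is strict if $nI^{\rm cls}(\theta)<mI(\phi)$.*

*(b) If $n<m$ and $(n+1)I^{\rm cls}(\theta)\le(m+1)I(\phi)$, then $Q(n,\theta)\ge P_{\rm err}(m,\phi)$.*

For part (a), we write both probabilities as integrals over the same interval and show that the integrands are ordered pointwise. Because no prefactor is lost, the inequality covers thresholds that vary with $\epsilon$, including those whose prune rate tends to zero or one. It gives the lower bound in the next result.

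**Theorem 2.** *Under Assumption 1, for every $\epsilon\in(0,1)$ and $\theta\in\Theta$,*
$$\frac{n^\dagger-2}{\gamma^*}-1\ \le\ C(\epsilon)\ <\ \frac{n^\dagger+K}{\gamma(\theta)}+2, \tag{1}$$
*where*
$$K:=\frac1{I(\phi)}\log\left(\frac2{\kappa_\phi}\min\left\{\sqrt{n^\dagger},\ \frac{\sqrt{\gamma(\theta)}}{(1-\kappa_p)\sqrt{\beta_p}}\right\}\right)$$
*and the second entry of the minimum is $+\infty$ if $p=0$. In particular, $C(\epsilon)/n^\dagger\to1/\gamma^*$ as $\epsilon\to0$. If $\gamma^*$ is attained at a threshold with $p>0$, then*
$$C(\epsilon)=n^\dagger/\gamma^*+O(1).$$

Thus pruning is strictly cheaper at any tolerance for which
$$(\gamma(\theta)-1)\,n^\dagger\ \ge\ K+2\gamma(\theta).$$
This explicit test replaces the unspecified $\epsilon_0$.

Call $\epsilon$ a *breakpoint* if $\epsilon=P_{\rm err}(m,\phi)$ for some odd $m$. These are the tolerances that **RA** meets with no slack. We can now characterize when pruning pays.

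**Theorem 3.** *Under Assumption 1, the following are equivalent.*

1. *$\gamma^*>1$; that is, $\bar r(\theta)I(\phi)<I^{\rm cls}(\theta)$ for some $\theta$.*
2. *$C(\epsilon)<n^\dagger(\epsilon)$ for all sufficiently small $\epsilon$.*
3. *$C(\epsilon)<n^\dagger(\epsilon)$ at some breakpoint $\epsilon$.*
4. *For some $\epsilon\in(0,1)$, a feasible solution of **RPA** costs at most $n^\dagger(\epsilon)-2$.*

There are therefore only two regimes. Either the saving grows linearly in $n^\dagger$, or every feasible solution saves fewer than two annotations and none saves anything at a breakpoint.

The restriction to breakpoints in statement 3 is needed. We have $P^{\rm cls}_{\rm err}(n^\dagger,\theta)\le P_{\rm err}(n^\dagger,\phi)+n^\dagger r$. At any other tolerance, even blind pruning at a small positive rate turns the rounding slack into a saving.

The condition can often be verified from the classifier's precision $\chi:=\Pr(Y_j=1\mid\hat Y_j=1)$ alone.

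**Corollary 1.** *Let*
$$\chi^*(\phi):=\frac{\beta_\phi-\beta_\phi^2I(\phi)-2\phi}{2(1-2\phi)}.$$
*Then $\phi<\chi^*(\phi)<1/2$. Every operating point with $r\in(0,1)$ and $\chi\ge\chi^*(\phi)$ has $\gamma>1$. For each fixed $\chi\in[\phi,\chi^*(\phi))$, every operating point with precision $\chi$ and sufficiently small $r>0$ has $\gamma<1$.*

**Example 1.** Liao et al. map their condition numerically for three binormal classifiers, with $q_F=\theta$ and $q_T=\Phi(\Phi^{-1}(\theta)+\Delta)$. For any $\Delta>0$, we have $q_T/q_F\to\infty$ as $\theta\to0$, so $\chi\to1$. By Corollary 1, the condition holds for every such classifier and every $\phi\in(0,1/2)$.

**Example 2.** Let $\phi=0.05$, so that $\chi^*\approx0.099$. Suppose that the platform can either prune nothing or use a classifier with $(q_T,q_F)=(0.5,0.3)$. The classifier removes half of the wrong votes and lowers the error rate to $p\approx0.036$. Nevertheless, it has $\gamma\approx0.988$, so $\gamma^*=1$. By Theorem 3, it saves nothing at any breakpoint.

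## 4. How much can adaptive pruning save?

In Example 2, a fixed threshold cannot turn real information into a saving. We now let each pruning decision depend on the votes already collected, and we determine the best possible cost.

### 4.1. A model of adaptive pruning

Each planned repeat now has a calibrated risk score $U_j$, meaning that $\Pr(Y_j=1\mid U_j)=U_j$.

**Assumption 2.** The pairs $(U_j,Y_j)$ are i.i.d. and independent of the true label $\ell$, which is uniform on $\{-1,1\}$. The score distribution is known, is not a point mass, has mean $\phi<1/2$, and is supported in $[u_0,1-u_0]$ for some $u_0>0$.

The $n$ planned repeats arrive in order. After seeing $U_j$ and the history, the platform either pays for the vote $V_j:=\ell(1-2Y_j)$ or prunes it permanently. It may randomize and may aggregate the votes in any way. Let $A(\epsilon,n)$ be the infimum of the expected number of paid votes over all policies with error probability at most $\epsilon$.

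A vote with score $u$ has weight $\omega(u):=\log(\bar u/u)$ and carries information $D(u):=(1-2u)\omega(u)$. Put $w:=\omega(u_0)$ and $\mu:=\mathbb E D(U)$. The cheapest way to collect information at rate $d\in[0,\mu]$ per planned repeat costs
$$c(d):=\min\{\mathbb E\,a(U):\ 0\le a(\cdot)\le1,\ \mathbb E[a(U)D(U)]\ge d\}. \tag{2}$$
The function $c$ is convex and nondecreasing. By the Neyman–Pearson lemma, the minimum is attained, with equality in the constraint, by a possibly randomized threshold on $D(U)$. When all scores are at most $1/2$, this rule prunes the riskiest assignments.

We also need
$$G(\lambda):=-\log\mathbb E\big[U^\lambda\bar U^{1-\lambda}+U^{1-\lambda}\bar U^\lambda\big],\qquad\lambda\in[0,1].$$
Since $-G$ is the cumulant generating function of the nonconstant variable $-(1-2Y)\omega(U)$, the function $G$ is strictly concave. It is symmetric about $1/2$, vanishes at $0$ and $1$, and has $G'(0)=\mu$. Hence
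$$0<2G(1/2)<\mu. \tag{3}$$

### 4.2. The optimal cost

For $\nu>1/G(1/2)$, let $\lambda_0\in(1/2,1)$ solve $\nu G(\lambda_0)=1$. Define
$$x(t):=\min_{\lambda\in[\lambda_0,1]}\frac{1-(\nu-t)G(\lambda)}{\lambda}\quad(0\le t\le\nu),\qquad \Gamma(\nu):=\int_0^\nu c(x'(t))\,dt. \tag{4}$$
The path $x$ is concave, has $x(0)=0$ and $x(\nu)=1$, and has slopes in $[0,2G(1/2)]$. It prescribes the evidence, in units of $L$, that the platform should hold after $tL$ planned repeats.

**Theorem 4.** *Under Assumption 2, as $\epsilon\to0$,*
$$\Gamma(\nu)L-O(\sqrt L)\ \le\ A(\epsilon,n)\ \le\ \Gamma(\nu)L+O(\sqrt{L\log L}),$$
*uniformly for $\nu=n/L$ in compact subsets of $(1/G(1/2),\infty)$. If instead $\limsup n/L<1/G(1/2)$, then no policy is feasible for small $\epsilon$.*

The upper bound is attained by Algorithm 1. Let $\Lambda_k$ be the sum of $\omega(U_j)V_j$ over the executed repeats $j\le k$. This is the posterior log-odds of $\ell=1$. Define
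$$\Psi(z,\tau):=\max_{\lambda\in[1/2,1]}\{\lambda z+\tau G(\lambda)\}.$$
It measures the error exponent still attainable from evidence $z$ with $\tau$ repeats remaining.

**Algorithm 1.** Set $M:=w+G(1/2)$, $k_0:=(n-L/G(1/2))/2$, and $\eta:=4w\sqrt{n\log n}/k_0$.

1. At repeat $j$, apply the optimal rule in (2) for the rate $d_j:=L[x(j/L)-x((j-1)/L)]+\eta$, with fresh randomization.
2. If $\Psi(|\Lambda_k|,n-k)<L+M$ after some repeat $k$, stop pruning and execute all remaining repeats.
3. Output the sign of $\Lambda_n$, using a fair coin if it is zero.

The algorithm treats the two labels symmetrically, so its guarantees hold under each label separately. It becomes more selective over time.

The usual Wald-type bound asks only that about $L$ units of information be collected in total, and it gives the constant $\nu c(1/\nu)$. That constant is generally unattainable here. Indeed, $G(\lambda)\le(1-\lambda)\mu$, so $x=1$ on $[\nu-1/\mu,\nu]$: the last $L/\mu$ repeats are essentially held in reserve. Jensen's inequality then gives $\Gamma(\nu)>\nu c(1/\nu)$ whenever $c$ is strictly convex.

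We finally apply Theorem 4 to exactly the repeats that **RA** would have planned.

**Corollary 2.** *Under Assumption 2,*
$$\lim_{\epsilon\to0}\frac{A(\epsilon,n^\dagger)}{n^\dagger}=I(\phi)\,\Gamma\!\left(\frac1{I(\phi)}\right)\ \le\ \frac{I(\phi)}{\mu}\ <\ \frac{I(\phi)}{D(\phi)}\ <\ \frac12 .$$
*The first inequality is strict if $D(U)$ is nonconstant.*

This chain separates the sources of the saving. The ratio $I(\phi)/D(\phi)$ is the classical gain from sequential stopping. The ratio $I(\phi)/\mu$ adds the gain from weighting votes. The remaining gain comes from pruning by score.

**Example 3.** In Example 2, the score is $5/138$ with probability $0.69$ and $5/62$ otherwise. Since
$$0.69\,D(5/138)\approx2.10>1.70\approx2G(1/2),$$
the unflagged workers can supply every information rate required by (4). Thus $\Gamma=1/D(5/138)$. The optimal adaptive cost tends to $27.3\%$ of $n^\dagger$, compared with $31.3\%$ for sequential stopping without the classifier.

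## 5. Conclusion and discussion

For a fixed pruning threshold, the information-rate condition of Liao et al. is the exact dividing line, and $\gamma^*$ controls the saving at every tolerance. Adaptive pruning removes the condition. Its optimal cost is set by how fast evidence must be collected to keep the tolerance within reach of the remaining assignments.

These results concern one binary task with independent votes. The adaptive analysis also assumes bounded, calibrated scores with a known distribution. Learning the scores while pruning, and allowing the task's difficulty to be unknown, are natural next steps.

---

# Electronic Companion

## EC.1. Proofs

Section EC.1.1 gives two supporting results. Section EC.1.2 treats fixed thresholds, and Section EC.1.3 treats adaptive policies.

### EC.1.1. Supporting results for Theorems 1 and 2

For $u\in[0,1/2)$ and $t\in[0,\pi]$, let
$$y_u(t):=\frac{1-\beta_u^2}{1+\beta_u\cos t}\in[1-\beta_u,\,1+\beta_u].$$

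**Lemma EC.1.** *For odd $n$ and $m$,*
$$2Q(n,\theta)=\frac1\pi\int_0^\pi(1-\bar r\,y_p(t))^n\,dt,\qquad 2P_{\rm err}(m,\phi)=\frac1\pi\int_0^\pi(1-y_\phi(t))^m\,dt .$$

*Proof.* Let $e_z(u)$ be the error probability of a majority of $z\ge0$ votes with error rate $u$, with fair tie-breaking. We claim that
$$2e_z(u)=\frac1\pi\int_0^\pi(1-y_u(t))^z\,dt. \tag{EC.1}$$
For $u=0$, both sides equal one if $z=0$ and zero otherwise.

Let $u>0$, and write $\beta=\beta_u$ and $\kappa=\kappa_u$. A vote sequence in which wrong votes lead by $k$ has probability $2^{-z}\beta^z\kappa^k$. Hence $2e_z(u)=\beta^z\,\mathbb E\kappa^{|W|}$, where $W$ is a sum of $z$ independent fair signs. Since $\beta=2\kappa/(1+\kappa^2)$, the Fourier series of the Poisson kernel gives
$$\kappa^{|k|}=\frac1\pi\int_0^\pi\cos(ks)\,\frac{\sqrt{1-\beta^2}}{1-\beta\cos s}\,ds .$$
Using $\mathbb E\cos(Ws)=\cos^zs$, we obtain
$$2e_z(u)=\frac1\pi\int_0^\pi(\beta\cos s)^z\,\frac{\sqrt{1-\beta^2}}{1-\beta\cos s}\,ds .$$
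Substitute $\cos s=(\beta+\cos t)/(1+\beta\cos t)$, an increasing bijection of $[0,\pi]$. Then $1-\beta\cos s=y_u(t)$ and $ds/dt=\sqrt{1-\beta^2}/(1+\beta\cos t)$, which gives (EC.1).

Taking $(u,z)=(\phi,m)$ proves the second identity. Taking $u=p$ and averaging over $z\sim{\rm Binomial}(n,\bar r)$ proves the first. ∎

**Lemma EC.2.** *For odd $n$ and $m$,*
$$P_{\rm err}(m,\phi)\ge\frac{\kappa_\phi\beta_\phi^m}{2\sqrt m},\qquad P^{\rm cls}_{\rm err}(n,\theta)\le\rho^n\min\left\{1,\frac1{(1-\kappa_p)\sqrt{n\bar r\beta_p}}\right\}.$$

*Proof.* Write $m=2k-1$. The probability of exactly $k$ wrong votes is $\binom{2k}k4^{-k}\kappa_\phi\beta_\phi^m$. The first bound follows from $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$ and $k\le m$.

If $p=0$, then $P^{\rm cls}_{\rm err}=r^n=\rho^n$. Otherwise put $s:=\bar r\beta_p/\rho\ge\bar r\beta_p$. Let $W$ be a sum of $n$ independent steps that equal $1$, $-1$, and $0$ with probabilities $s/2$, $s/2$, and $1-s$. A planned repeat is wrong, right, or pruned with probabilities $\rho\kappa_ps/2$, $\rho\kappa_p^{-1}s/2$, and $\rho(1-s)$, respectively. Therefore,
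$$P^{\rm cls}_{\rm err}(n,\theta)=\rho^n\sum_{k\ge0}\kappa_p^k\Pr(W=k).$$
The sum is at most one. Moreover, Fourier inversion gives
$$\Pr(W=k)\le\frac1\pi\int_0^\pi|1-s+s\cos t|^n\,dt\le\frac2\pi\int_0^{\pi/2}e^{-4nst^2/\pi^2}\,dt\le\frac1{\sqrt{ns}} .$$
The middle step uses $|1-s+s\cos t|\le1-s(1-|\cos t|)$ and the bound $1-\cos t\ge4t^2/\pi^2$ on $[0,\pi/2]$. Summing the geometric series finishes the proof. ∎

### EC.1.2. Proofs for fixed thresholds

*Proof of Theorem 1(a).* The argument uses only $0\le p\le\phi<1/2$, $0\le r<1$, $\phi>0$, and $\rho>0$. Put $\alpha:=I^{\rm cls}(\theta)/I(\phi)$, so that $\rho=\beta_\phi^\alpha$ and $0<\alpha\le m/n\le1$. By Lemma EC.1, it suffices to prove
$$(1-\bar r y_p(t))^n\ge(1-y_\phi(t))^m\qquad\text{for all }t\in[0,\pi]. \tag{EC.2}$$
We work with the reciprocals
$$f(t):=\frac1{\bar r y_p(t)}=\frac{1+\beta_p\cos t}{\bar r(1-\beta_p^2)},\qquad g(t):=\frac1{y_\phi(t)}=\frac{1+\beta_\phi\cos t}{1-\beta_\phi^2}.$$
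Both are affine in $\cos t$, with $f(0)=1/(1-\rho)$ and $g(0)=1/(1-\beta_\phi)$.

**Case 1: $y_\phi(t)<1$.** Here $1<g(t)\le g(0)$. We have $f(0)-f(t)=\zeta\,(g(0)-g(t))$, where $\zeta=0$ if $p=0$. If $p>0$, the identity $\beta_u/(1-\beta_u^2)=1/(2\sinh I(u))$ gives
$$\zeta=\frac{\sinh I(\phi)}{\bar r\sinh I(p)}\le\frac{I(\phi)}{\bar r\,I(p)}\le\frac1\alpha . \tag{EC.3}$$
The first inequality holds because $I(p)\ge I(\phi)$ and $\sinh(v)/v$ is increasing. The second is the weighted AM–GM inequality $\rho=r+\bar r\beta_p\ge\beta_p^{\bar r}$.

For $z>1$, define $\psi(z):=1/\big(1-(1-1/z)^\alpha\big)$. Then $\psi(g(0))=f(0)$. Writing $1-1/z=e^{-v}$, differentiation gives
$$\psi'(z)=\frac{\alpha e^{(1-\alpha)v}(1-e^{-v})^2}{(1-e^{-\alpha v})^2}=\alpha\,\frac{\sinh^2(v/2)}{\sinh^2(\alpha v/2)}\ge\frac1\alpha, \tag{EC.4}$$
because $\sinh(\alpha v/2)\le\alpha\sinh(v/2)$. Combining (EC.3) and (EC.4),
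$$f(t)\ge f(0)-\frac{g(0)-g(t)}{\alpha}\ge\psi(g(t)).$$
Equivalently, $1-\bar ry_p(t)\ge(1-y_\phi(t))^\alpha$. Raising this to the power $n$ proves (EC.2), since $n\alpha\le m$ and $0<1-y_\phi(t)<1$.

**Case 2: $y_\phi(t)\ge1$.** We have $f(0)\ge g(0)$ because $\rho=\beta_\phi^\alpha\ge\beta_\phi$. We also have
$$f(\pi)=\frac1{\bar r(1+\beta_p)}\ge\frac1{1+\beta_\phi}=g(\pi).$$
Since both functions are affine in $\cos t$, it follows that $f\ge g$ throughout $[0,\pi]$. Thus $1-\bar ry_p(t)\ge1-y_\phi(t)$, and the right side lies in $(-1,0]$. As $n\ge m$ and both are odd,
$$(1-\bar ry_p(t))^n\ge(1-y_\phi(t))^n\ge(1-y_\phi(t))^m .$$

This proves (EC.2). If $n\alpha<m$, then (EC.2) is strict at $t=0$, so continuity makes the inequality between the integrals strict. ∎

*Proof of Theorem 1(b).* Choose $\phi'\in(0,1/2)$ with $\beta_{\phi'}=\rho$. Since $\rho\ge\beta_p$, we have $p\le\phi'$. The argument for part (a), with $(m,\phi)$ replaced by $(n,\phi')$, gives $Q(n,\theta)\ge P_{\rm err}(n,\phi')$.

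It remains to compare two unpruned votes. The beta-integral formula for a binomial tail reads
$$2P_{\rm err}(2k-1,u)=\frac{\int_0^u(v\bar v)^{k-1}\,dv}{\int_0^{1/2}(v\bar v)^{k-1}\,dv}.$$
After the substitution $z=(4v\bar v)^k$, this equals $F_k(\beta_u^{2k})$. Here $F_k$ is the distribution function on $(0,1)$ whose density is proportional to $(1-z^{1/k})^{-1/2}$.

Write $n=2k-1$ and $m=2l-1$, so that $k<l$. With $s=z^{1/l}$, the ratio of the density of $F_l$ to that of $F_k$ is proportional to
$$\left(\frac{1-s^{l/k}}{1-s}\right)^{1/2}.$$
This increases in $s$ by convexity of $s^{l/k}$. Hence $F_k\ge F_l$. The hypothesis says that $\rho^{2k}\ge\beta_\phi^{2l}$, so
$$2P_{\rm err}(n,\phi')=F_k(\rho^{2k})\ge F_l(\beta_\phi^{2l})=2P_{\rm err}(m,\phi).\qquad∎$$

*Proof of Theorem 2.* **Lower bound.** The bound is trivial if $n^\dagger=1$. Otherwise let $m:=n^\dagger-2$. Any feasible $(n,\theta)$ satisfies $Q(n,\theta)\le\epsilon<P_{\rm err}(m,\phi)$. By Theorem 1, either $n\ge m$ and $nI^{\rm cls}>mI(\phi)$, or $n<m$ and $(n+1)I^{\rm cls}>(m+1)I(\phi)$. In both cases $(n+1)\bar r\gamma(\theta)>m$. Hence $n\bar r>m/\gamma^*-1$.

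**Upper bound.** Now let $m:=n^\dagger$ and $\gamma:=\gamma(\theta)$. The inequalities $1-z\le-\log z\le(1-z)/z$ give
$$\gamma\ge\frac{1-\beta_p}{I(\phi)}\ge\frac{1-\beta_\phi}{I(\phi)}\ge\beta_\phi\ge\beta_p,$$
so $K\ge0$. Let $n$ be the least odd integer with $n\bar r\ge(m+K)/\gamma$. Then $\rho^n\le\beta_\phi^me^{-KI(\phi)}$ and $n\bar r\ge m/\gamma$. Lemma EC.2 and the definition of $K$ give
$$P^{\rm cls}_{\rm err}(n,\theta)\le\beta_\phi^me^{-KI(\phi)}\min\left\{1,\frac{\sqrt\gamma}{(1-\kappa_p)\sqrt{m\beta_p}}\right\}=\frac{\kappa_\phi\beta_\phi^m}{2\sqrt m}\le P_{\rm err}(m,\phi)\le\epsilon .$$
Thus $(n,\theta)$ is feasible, and its cost is below $(m+K)/\gamma+2$.

Finally, $n^\dagger\to\infty$ as $\epsilon\to0$. For fixed $\theta$, we have $K=O(\log n^\dagger)$, and $K=O(1)$ if $p>0$. Both asymptotic statements follow from (1), by taking $\gamma(\theta)$ close to $\gamma^*$ or equal to it. ∎

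*Proof of Theorem 3.* Statement 1 implies statements 2 and 4, because $C(\epsilon)/n^\dagger\to1/\gamma^*<1$ and $n^\dagger\to\infty$. Statement 2 implies statement 3 because the breakpoints tend to zero.

Suppose now that $\gamma^*\le1$, so that $I^{\rm cls}(\theta)\le\bar rI(\phi)$ for every $\theta$. We claim that, for odd $n$ and $m$,
$$n\bar r\le m\quad\Longrightarrow\quad Q(n,\theta)\ge P_{\rm err}(m,\phi), \tag{EC.5}$$
and that the conclusion is strict if $n\bar r<m$. For $n\ge m$, this is Theorem 1(a). For $n<m$, applying Theorem 1(a) with both sample sizes equal to $n$ gives
$$Q(n,\theta)\ge P_{\rm err}(n,\phi)>P_{\rm err}(m,\phi).$$

At the breakpoint $\epsilon=P_{\rm err}(m,\phi)$, we have $n^\dagger=m$. The strict form of (EC.5) rules out any cheaper feasible solution, so statement 3 fails.

If $n^\dagger\ge3$, then (EC.5) shows that any solution costing at most $n^\dagger-2$ has error at least $P_{\rm err}(n^\dagger-2,\phi)>\epsilon$. If $n^\dagger=1$, no solution has such a cost. Thus statement 4 fails as well. ∎

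*Proof of Corollary 1.* At precision $\chi$, we have $\bar rp=\phi-r\chi$ and $\bar r\bar p=\bar\phi-r\bar\chi$. Hence $\gamma-1$ has the sign of
$$h(r):=\beta_\phi^{1-r}-\rho=\beta_\phi^{1-r}-r-2\sqrt{(\phi-r\chi)(\bar\phi-r\bar\chi)} .$$
This function is strictly convex, since the exponential is strictly convex and the geometric mean is concave. Moreover, $h(0)=0$ and
$$h'(0)=\beta_\phi I(\phi)-1+\frac{2(\chi\bar\phi+\bar\chi\phi)}{\beta_\phi}=\frac{2(1-2\phi)}{\beta_\phi}\,(\chi-\chi^*).$$
If $\chi\ge\chi^*$, then $h(r)>0$ for every admissible $r>0$. If $\chi<\chi^*$, then $h(r)<0$ for small $r>0$.

At $\chi=\phi$, we have $h'(0)=\beta_\phi I(\phi)-(1-\beta_\phi)<0$, so $\chi^*>\phi$. Finally, $\chi^*<1/2$ because $\beta_\phi-\beta_\phi^2I(\phi)<1$. ∎

### EC.1.3. Proofs for adaptive pruning

Let $H(z,\tau)$ be the Bayes error when the current log-odds have absolute value $z\ge0$ and $\tau$ further repeats are all executed. We first show that $\Psi$ approximates $-\log H$.

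**Lemma EC.3.** *For every $z\ge0$ and integer $\tau\ge0$,*
$$\tfrac12e^{-\Psi(z,\tau)-w\sqrt\tau}\le H(z,\tau)\le e^{-\Psi(z,\tau)} .$$

*Proof.* Put $\xi_j:=(1-2Y_j)\omega(U_j)$ and $S:=z+\sum_{j\le\tau}\xi_j$. Then $|\xi_j|\le w$ and $\mathbb Ee^{-\lambda\xi_j}=e^{-G(\lambda)}$. Integrating the smaller of the two prior-weighted likelihoods gives
$$H(z,\tau)=\frac{\mathbb E\min\{1,e^{-S}\}}{1+e^{-z}} .$$

Let $\lambda$ attain $\Psi(z,\tau)$, with $\lambda=1$ if $\tau=0$. Tilt the law of each $\xi_j$ by $e^{-\lambda\xi_j+G(\lambda)}$, and write $\tilde{\mathbb E}$ for the tilted expectation. Then
$$\mathbb E\min\{1,e^{-S}\}=e^{-\Psi(z,\tau)}\,\tilde{\mathbb E}e^{-R},\qquad R:=\lambda S^-+(1-\lambda)S^+\ge0,$$
where $S^+$ and $S^-$ are the positive and negative parts of $S$. This proves the upper bound.

The tilted mean is $\tilde{\mathbb E}S=z+\tau G'(\lambda)$. Since $z\ge0$ and $G'(1/2)=0$, optimality of $\lambda$ implies that either $\tilde{\mathbb E}S=0$, or $\lambda=1$ and $\tilde{\mathbb E}S\ge0$. In both cases $R\le|S-\tilde{\mathbb E}S|$. The tilted variance is at most $w^2\tau$, so $\tilde{\mathbb E}R\le w\sqrt\tau$. Jensen's inequality proves the lower bound. ∎

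*Proof of Theorem 4.* Every policy has error at least $H(0,n)\ge\frac12e^{-nG(1/2)-w\sqrt n}$. This proves the infeasibility statement.

For the rest of the proof, $\nu=n/L$ lies in a fixed compact subset of $(1/G(1/2),\infty)$. Implied constants depend only on this set and on the score distribution.

**Step 1: The evidence boundary.** Define
$$b_\lambda(t):=\frac{1-(\nu-t)G(\lambda)}\lambda,\qquad B(t):=\min_{\lambda\in[1/2,1]}b_\lambda(t),\qquad z_k:=L\,B(k/L).$$
Then $x\ge B$. For every $\lambda\in[1/2,1]$, we have $\lambda z_k+(n-k)G(\lambda)\le L$, with equality for some $\lambda$. Consequently, for $z\ge0$,
$$\Psi(z,n-k)\le L-\tfrac12(z_k-z)\qquad\text{if }z\le z_k, \tag{EC.6}$$
$$\Psi(z,n-k)\ge L+\tfrac12(z-z_k)\qquad\text{if }z\ge z_k. \tag{EC.7}$$

We also claim that, for some $t_0\in[0,\nu)$,
$$x\text{ is linear on }[0,t_0]\quad\text{and}\quad x=B\text{ on }[t_0,\nu]. \tag{EC.8}$$
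Because $G$ is concave, the sublevel sets of $\lambda\mapsto b_\lambda(t)$ are intervals. If a minimizer over $[1/2,1]$ lies below $\lambda_0$, the minimum over $[\lambda_0,1]$ is therefore attained at $\lambda_0$. Thus, at each $t$, either $x(t)=B(t)$ or $x(t)=b_{\lambda_0}(t)$.

Let $t_0$ be the last point at which $x=b_{\lambda_0}$. It exists because both functions vanish at $0$, and $t_0<\nu$ because $b_{\lambda_0}(\nu)>1=x(\nu)$. Concavity and $x\le b_{\lambda_0}$ give $x=b_{\lambda_0}$ on $[0,t_0]$. On $(t_0,\nu]$ we have $x=B$, and continuity extends this to $t_0$. This proves (EC.8).

**Step 2: Every feasible policy tracks the boundary.** Fix a feasible policy. Let $\mathcal F_k$ be its history after $k$ repeats, including its random seed. Given $\mathcal F_k$, the policy cannot outperform an observer who sees all remaining scores and votes. Hence $\mathbb EH(|\Lambda_k|,n-k)\le e^{-L}$, and Lemma EC.3 yields
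$$\mathbb E\,e^{L-\Psi(|\Lambda_k|,n-k)}\le2e^{w\sqrt n}.$$
By (EC.6), $\mathbb E\exp\{(z_k-|\Lambda_k|)^+/2\}\le3e^{w\sqrt n}$. Jensen's inequality then gives
$$\mathbb E|\Lambda_k|\ge z_k-2w\sqrt n-2\log3 .$$
Let $J_k:=\mathbb E[\ell\Lambda_k]$. Since $\mathbb E[\ell\Lambda_k\mid\mathcal F_k]=\Lambda_k\tanh(\Lambda_k/2)\ge|\Lambda_k|-1$, we obtain
$$J_k\ge z_k-O(\sqrt L)\qquad(0\le k\le n). \tag{EC.9}$$

**Step 3: The cost of tracking the boundary.** Let $a_j(u)$ be the probability that the policy executes repeat $j$ given $U_j=u$. By calibration and independence,
$$J_j-J_{j-1}=\mathbb E[a_j(U)D(U)]\in[0,\mu].$$
Thus repeat $j$ costs at least $c(J_j-J_{j-1})$ in expectation.

Let $g$ be the piecewise linear function on $[0,\nu]$ with $g(k/L)=J_k/L$. The policy costs at least $L\int_0^\nu c(g')\,dt$. We have $g(0)=0$, and both $g$ and $B$ are $\mu$-Lipschitz. Hence (EC.9) gives $g\ge B-\delta$ for some $\delta=O(L^{-1/2})$ with $\delta\ge0$.

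Using right derivatives, put $h(t):=c'_+(x'_+(t))$ for $t\in[0,\nu)$. This function is nonnegative and nonincreasing, and it is constant on $[0,t_0)$. By (3), it is bounded by the finite constant $c'_+(2G(1/2))$.

For $0\le v<h(0)$, let $T_v:=\sup\{t:h(t)>v\}$. Then $T_v\in[t_0,\nu]$, and
$$\int_0^\nu[c(g')-c(x')]\,dt\ \ge\ \int_0^\nu h\,(g'-x')\,dt\ =\ \int_0^{h(0)}[g(T_v)-x(T_v)]\,dv\ \ge\ -h(0)\,\delta .$$
The first step is convexity of $c$. The second is Fubini's theorem together with $g(0)=x(0)=0$. The third uses $x(T_v)=B(T_v)$ from (EC.8). Multiplying by $L$ proves the lower bound.

**Step 4: Algorithm 1 is feasible.** We have $k_0=\Theta(L)$ and $\eta=O(\sqrt{\log L/L})$. By (3), for large $L$ all rates $d_j$ lie in a fixed interval $[0,d^*]$ with $d^*<\mu$. The algorithm is therefore well defined.

Write $\Psi_k:=\Psi(|\Lambda_k|,n-k)$. Let $\sigma$ be the first $k$ with $\Psi_k<L+M$, or $\sigma=n$ if there is none. For $k\le k_0$ and large $L$,
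$$\Psi_k\ge(n-k_0)G(1/2)=L+k_0G(1/2)\ge L+M,$$
so $\sigma>k_0$. One repeat changes $\Psi_k$ by at most $M$, and hence $\Psi_\sigma\ge L$. All repeats after $\sigma$ are executed, and the output is the Bayes decision. By Lemma EC.3, the error probability is
$$\mathbb EH(|\Lambda_\sigma|,n-\sigma)\le e^{-L}=\epsilon .$$

**Step 5: The cost of Algorithm 1.** Couple the algorithm with the policy that follows the first instruction of Algorithm 1 for all $n$ repeats. Let $\Lambda^0_k$ be the log-odds of that policy. Then $\ell\Lambda^0_k$ is a sum of $k$ independent variables in $[-w,w]$, with mean
$$Lx(k/L)+\eta k\ge z_k+\eta k .$$
By (EC.7), a switch at time $k\in(k_0,n)$ requires $\ell\Lambda_k^0\le|\Lambda^0_k|<z_k+2M$. For large $L$, this is a deviation below the mean by at least $\eta k_0/2$. Hoeffding's inequality and a union bound give
$$\Pr(\sigma<n)\le n\exp\left(-\frac{\eta^2k_0^2}{8nw^2}\right)=\frac1n .$$
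The expected cost is therefore at most $\sum_jc(d_j)+1$. Since $c$ is convex and Lipschitz on $[0,d^*]$, Jensen's inequality yields
$$\sum_{j=1}^nc(d_j)\le L\int_0^\nu c(x')\,dt+O(\eta n)=\Gamma(\nu)L+O(\sqrt{L\log L}).\qquad∎$$

*Proof of Corollary 2.* Lemma EC.2 and the Chernoff bound $P_{\rm err}(m,\phi)\le\beta_\phi^m$ give $n^\dagger/L\to1/I(\phi)$. Strict concavity of $u\mapsto\beta_u$ gives $e^{-G(1/2)}=\mathbb E\beta_U<\beta_\phi$. Thus $1/I(\phi)>1/G(1/2)$, and Theorem 4 applies.

The function $\Gamma$ is continuous. Indeed, $\lambda_0$ and the paths in (4) vary continuously with $\nu$. Derivatives of pointwise convergent concave functions converge almost everywhere, and here they remain in $[0,2G(1/2)]$, where $c$ is continuous. Dominated convergence gives continuity, and hence the stated limit.

The constant rule $a=d/\mu$ shows that $c(d)\le d/\mu$, so $\Gamma(\nu)\le x(\nu)/\mu=1/\mu$. Suppose that $D(U)$ is nonconstant and $0<d<\mu$. For small $s>0$, the rule $a=d/\mu+s(D(U)-\mu)$ has the same cost and strictly more information. Scaling it down gives $c(d)<d/\mu$. Since $0<x'<\mu$ on a set of positive measure, it follows that $\Gamma(\nu)<1/\mu$.

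Finally, $D''(u)=(u\bar u)^{-2}>0$, so $\mu>D(\phi)$ by Jensen's inequality. The argument for (3), applied to the constant score $\phi$, gives $D(\phi)>2I(\phi)$. ∎
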